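# Trajectory recovery from distances by higher-order linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial or periodic bandlimited trajectory in $\mathbb R^D$, with $K$ coefficients per coordinate, can be recovered from distances to known anchors by treating its squared norm as a separate unknown. This linearization needs $(D+2)K-1$ measurements. We determine how many can be saved by treating higher powers as unknowns too.

We consider an arbitrary fixed trajectory and noiseless measurements at random times, which can be grouped into rounds of $D+1$ affinely independent anchors. With probability one, the linearization of order $\ell$ has the recovery threshold
$$N=(D+1)\Big(1+\frac1{2\ell+D-1}\Big)K+O_{D,\ell}(1).$$
At order $K$, exactly $(D+1)K$ measurements suffice. With one round fewer, no order determines the trajectory.

## 1 Introduction

A device that measures its distances to $D+1$ anchors at the same instant can be located by lateration. Doing so $K$ times determines a polynomial trajectory of degree less than $K$, at the price of $(D+1)K$ measurements. If every distance is taken at a different time, the problem becomes a coupled system of quadratic equations.

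Pacholska, Adam, Scholefield and Vetterli [1], and Pacholska, Dümbgen and Scholefield [2], linearize this system. Suppose that the anchors are in general position and that anchor $m$ is used $k_m$ times. They prove recovery with probability one when
$$\sum_m\min(k_m,K)\ge (D+1)K\qquad\text{and}\qquad N\ge (D+2)K-1. \tag{1}$$
The second condition is the cost of the quadratic term. To our knowledge, (1) is still the best guarantee for a closed-form method. Later work [3] certifies solutions found by local optimisation. Huang and Xu [4] study injectivity for general norms of affine maps, with measurement matrices that are either chosen freely or generic.

We show that the second condition in (1) can be dropped while still solving a single linear system, and we prove matching lower bounds for systems of this kind.

The construction borrows from coding theory. Treating powers as unknowns and imposing equations with multiplicities is the idea of power decoding [5, 6], a relative of the Guruswami–Sudan algorithm [7]. For $D=1$, where a distance leaves two candidate positions, [7] already lists all solutions when $N>2(K-1)$. The difficulty with such linear systems is to prove that they have the rank suggested by counting equations. In [6], for example, the failure probability is bounded only for small parameters. For distance measurements, we prove that counting gives the right threshold, up to an additive constant, in every dimension and at every order.

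Section 2 defines the linearizations. Section 3 finds the number of rounds needed when the order is unrestricted. Section 4 finds the threshold of each fixed order and applies the results to continuous localisation.

## 2 Problem statement

The coordinates of a trajectory $r(t)\in\mathbb R^D$ lie in a $K$-dimensional space of functions $\mathcal F$. We observe
$$d_n=\|r(t_n)-a_n\|,\qquad n=1,\dots,N,$$
where the times $t_n$ and the anchors $a_n$ are known. Anchors may repeat. Thus the polynomial $\lambda_n(x)=\|x-a_n\|^2-d_n^2$ vanishes at $r(t_n)$.

Let $\mathcal R_1=\operatorname{span}\{1,x_1,\dots,x_D,\|x\|^2\}$, and let $\mathcal R_\ell$ be the span of the products of $\ell$ elements of $\mathcal R_1$, with $\mathcal R_0=\mathbb R$. This space is the direct sum of its homogeneous parts $\mathcal R_{\ell,j}$, $0\le j\le2\ell$. For $j\le\ell$, the part $\mathcal R_{\ell,j}$ consists of all forms of degree $j$. For $j>\ell$, it consists of the forms of degree $2\ell-j$ multiplied by $\|x\|^{2(j-\ell)}$.

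Let $\mathcal F_j$ be the span of the products of $j$ elements of $\mathcal F$. If $P\in\mathcal R_{\ell,j}$, then $P(r(t))\in\mathcal F_j$. We treat these functions as unknowns and forget their multiplicative relations.

**Definition (Linearization of order $\ell\ge1$).** The unknown is a linear map $\Lambda$ on $\mathcal R_\ell$ with $\Lambda(1)=1$ and $\Lambda(\mathcal R_{\ell,j})\subset\mathcal F_j$. The equations are
$$\partial_t^{\,i-1}\Lambda(\lambda_n^iP)(t_n)=0,\qquad 1\le n\le N,\quad 1\le i\le\ell,\quad P\in\mathcal R_{\ell-i}. \tag{2}$$
The map $\Lambda_r(P)=P\circ r$ is a solution. Order $\ell$ *succeeds* if it is the only solution. Order $\ell$ *fails* if some solution has $(\Lambda(x_1),\dots,\Lambda(x_D))\ne r$.

Failure therefore means that the trajectory itself is left undetermined. Adding measurements preserves success, and removing them preserves failure. Order one is the linearization of [1, 2].

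No other equations on values and derivatives at a sampling time are available, in the following sense.

**Observation (Completeness).** *Let $D\ge2$ and $d_n>0$. Suppose that polynomials $P_0,\dots,P_s$ satisfy $\sum_i\partial_t^i(P_i\circ\gamma)(t_n)=0$ for every smooth curve $\gamma$ with $\lambda_n(\gamma(t_n))=0$. Then, for large $\ell$, (2) implies $\sum_i\partial_t^i\Lambda(P_i)(t_n)=0$.*

Indeed, take $t_n=0$. Replacing $\gamma(t)$ by $\gamma(ct)$ shows that each summand vanishes separately. For $1\le m\le i$, replace $\gamma(t)$ by $\gamma(t+ct^{i-m+1})$ and differentiate at $c=0$. This gives $\partial_t^m(P_i\circ\gamma)(0)=0$. So all partial derivatives of $P_i$ of orders $1,\dots,i$ vanish on the connected sphere $\lambda_n=0$. Hence $P_i$ is a constant plus a multiple of $\lambda_n^{i+1}$, and the constant is zero for $i=0$.

### 2.1 General assumptions

Put $\kappa=K-1$. We assume that $\mathcal F=\{p/\omega:\deg p\le\kappa\}$, where $\omega$ is a fixed polynomial of degree at most $\kappa$ without real zeros. Then $\mathcal F_j=\{p/\omega^j:\deg p\le j\kappa\}$. Polynomials correspond to $\omega=1$. Periodic bandlimited functions of $\theta$, with $K$ odd, correspond to $t=\tan(\theta/2)$ and $\omega=(1+t^2)^{\kappa/2}$. This change of variable preserves null sets and orders of zeros.

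The trajectory is arbitrary but fixed, and $(t_1,\dots,t_N)$ has a joint density. The exceptional null set of times may depend on the trajectory. This differs from order one, where the matrix of the system does not involve the distances.

A *round* is a set of $D+1$ measurements with affinely independent anchors. Its times need not be close or consecutive. In both theorems, **the measurements can be partitioned into $B$ rounds**, so $N=(D+1)B$. Cycling through any $M\ge D+1$ anchors in general position produces such rounds.

We consider only the noiseless case. Our lower bounds concern the systems (2), and make no claim about other algorithms.

## 3 Linearizations of arbitrary order

**Theorem 1 (Number of rounds).** *Under the assumptions of Section 2.1, the following hold with probability one.*

*(a) If $B\ge K-1+\lceil K/\ell\rceil$, order $\ell$ succeeds. In particular, order $K$ succeeds when $B\ge K$.*

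*(b) If $B\le K-1$, every order fails.*

The proof rests on two lemmas, which are proved in Section 3.1. For $v\in\mathbb R^D\setminus\{0\}$, let
$$\mathcal S_1(v)=\operatorname{span}\{1,\ \|x\|^2-2\langle v,x\rangle,\ \langle z,x\rangle: z\perp v\},$$
and let $\mathcal S_\ell(v)$ be the span of its $\ell$-fold products. These polynomials are symmetric about the hyperplane through $v$ perpendicular to $v$. For $\theta\neq0$,
$$P\in\mathcal S_\ell(\theta v)\iff P(\theta x)\in\mathcal S_\ell(v). \tag{3}$$
Throughout, we write
$$q=2\ell+D,\qquad h=\binom{\ell+D-1}{D}.$$

**Lemma 1 (Splitting by a reflection).** *We have $\dim\mathcal S_\ell(v)=\binom{\ell+D}D$ and*
$$\mathcal R_\ell=\mathcal S_\ell(v)\oplus\langle v,x\rangle\,\mathcal S_{\ell-1}(v)=\mathcal S_\ell(v)+\sum_{j>\ell}\mathcal R_{\ell,j}.$$

Thus the annihilator $\mathcal S_\ell(v)^\perp\subset\mathcal R_\ell^*$ has dimension $h$, and $\dim\mathcal R_\ell=\binom{\ell+D}D+h=qh/\ell$. Using $\dim\mathcal R_{\ell,j}=\dim\mathcal R_{\ell,2\ell-j}$ for the first sum, we get
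$$\sum_j j\dim\mathcal R_{\ell,j}=qh,\qquad \sum_{i<\ell}\dim\mathcal R_i=\binom{\ell+D}{D+1}+\binom{\ell+D-1}{D+1}=\frac{(q-1)h}{D+1}. \tag{4}$$
So (2) has $qh\kappa+\dim\mathcal R_\ell-1$ unknowns, and each round supplies $(q-1)h$ equations. In particular, whether or not the measurements form rounds, a unique solution requires
$$N>(D+1)\frac q{q-1}(K-1). \tag{5}$$

The second lemma replaces (2) by a bilinear problem that involves neither the anchors nor the trajectory. Take $\tau_i\in\mathbb R$ and $v_i\in\mathbb R^D\setminus\{0\}$ for $1\le i\le B$, and integers $n_1,\dots,n_{2\ell}\ge0$. Let $\mathcal Z[n_j]$ be the space of tuples $(\rho_1,\dots,\rho_B)$, with $\rho_i\in\mathcal S_\ell(v_i)^\perp$, such that
$$\sum_{i=1}^B\tau_i^{\,p}\rho_i(P)=0\qquad\text{for all } 1\le j\le2\ell,\quad P\in\mathcal R_{\ell,j},\quad 0\le p<n_j. \tag{6}$$

**Lemma 2 (Merging a round).** *Let $\delta=B-\kappa$.*

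*(a) If $\delta\ge1$ and $\mathcal Z[j\delta-1]=0$ for almost all $(\tau_i,v_i)_i$, then order $\ell$ succeeds with probability one.*

*(b) If $\delta\ge0$ and $\dim\mathcal Z[j\delta]=h(B-q\delta)$ for almost all $(\tau_i,v_i)_i$, then order $\ell$ fails with probability one.*

*Proof of Theorem 1.* (a) The hypothesis says that $\ell\delta\ge K$. For $j>\ell$, we therefore have $j\delta-1\ge K+\delta-1=B$. If the $\tau_i$ are distinct, (6) contains an invertible Vandermonde system for each such $j$. Hence every $\rho_i$ vanishes on $\sum_{j>\ell}\mathcal R_{\ell,j}$. It also vanishes on $\mathcal S_\ell(v_i)$, so it is zero by Lemma 1. Lemma 2(a) applies.

(b) After adding rounds, we may assume that $B=\kappa$, so $\delta=0$. Then (6) is empty and $\dim\mathcal Z[0]=hB$. Lemma 2(b) applies to each of the countably many orders. ∎

### 3.1 Technical proofs

*Proof of Lemma 1.* After a rotation and a scaling, we can write $x=(y,X)\in\mathbb R^{D-1}\times\mathbb R$ and $v=(0,1)$. Put $m=\|y\|^2+X^2-2X$. The polynomials $y_1,\dots,y_{D-1},m$ are algebraically independent. So the products $y^\alpha m^k$ with $|\alpha|+k\le\ell$ form a basis of $\mathcal S_\ell$.

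We have $\mathcal R_1=\mathcal S_1+\mathbb RX$ and $X^2=m-\|y\|^2+2X$. By induction,
$$\mathcal R_\ell=\mathcal S_\ell+X\mathcal S_{\ell-1}=\mathcal S_\ell+(X-1)\mathcal S_{\ell-1}.$$
The last two summands are even and odd, respectively, under $X\mapsto2-X$. Both sums are therefore direct.

Finally, the lowest-degree part of $y^\alpha m^k$ is $y^\alpha(-2X)^k$. These monomials span all polynomials of degree at most $\ell$, and the last identity follows by triangularity. ∎

*Proof of Lemma 2.* We extend all maps on $\mathcal R_\ell$ linearly over the rational functions of $t$.

**Step 1: centring.** Let $\mathcal O_n$ be the ring of rational functions without a pole at $t_n$. For $\mu\in\mathcal R_1$, put
$$\mathcal V_n(\mu)=\mathcal O_n\mathcal R_1+\mathcal O_n\frac{\mu}{t-t_n}.$$
The spaces $\lambda_n^i\mathcal R_{\ell-i}$ decrease with $i$. So (2) says that $\Lambda(\lambda_n^iP)$ has a zero of order at least $i$ at $t_n$. Equivalently, $\Lambda$ maps every product of $\ell$ elements of $\mathcal V_n(\lambda_n)$ into $\mathcal O_n$.

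Write a solution as $\Lambda_r+\Delta$, where $\Delta(1)=0$. Following the idea of [6, Proposition 5.1], we move the true solution to the origin, by the mutually inverse substitutions
$$\Phi(P)=\Delta\big(P(\omega\cdot(x-r))\big),\qquad \Delta(P)=\Phi\big(P(x/\omega+r)\big).$$
For $P\in\mathcal R_{\ell,j}$, the polynomial $P(x+y)$ is a sum of elements of $\mathcal R_{\ell,i}$ multiplied by forms of degree $j-i$ in $y$. The constraints on the range of $\Delta$ are therefore equivalent to
$$\Phi(1)=0,\qquad \Phi(P)\in\mathbb R[t]\ \text{ and }\ \deg\Phi(P)\le j\kappa\quad\text{for }P\in\mathcal R_{\ell,j}. \tag{7}$$
The substitution $x\mapsto x/\omega+r$ preserves $\mathcal O_n\mathcal R_1$. At $t=t_n$ it sends $\lambda_n$ to $\omega(t_n)^{-2}\mu_n$, where
$$\mu_n=\|x\|^2-2\langle b_n,x\rangle,\qquad b_n=\omega(t_n)\big(a_n-r(t_n)\big).$$
It thus maps $\mathcal V_n(\lambda_n)$ onto $\mathcal V_n(\mu_n)$.

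The solutions now correspond to the space $W$ of maps $\Phi$ that satisfy (7), and satisfy (2) with $\mu_n$ in place of $\lambda_n$. Let $W'\subset W$ be defined by making the degree bounds in (7) strict. Both spaces are kernels of matrices whose entries are polynomials in the times. Each has its minimal dimension for almost all times, so we may bound that dimension using any times we like.

**Step 2: letting the times of each round collide.** Fix distinct $\tau_1,\dots,\tau_B$ and generic $u_1,\dots,u_B\in\mathbb R^D$. For $n$ in round $i$, set
$$b_n^0=\omega(\tau_i)(a_n-r(\tau_i)),\qquad t_n=\tau_i+\varepsilon\langle u_i,b_n^0\rangle.$$
For small $\varepsilon>0$ the times are distinct, and $b_n\to b_n^0$ as $\varepsilon\to0$.

We also replace $\Phi(P)$ by $\Phi(P(\varepsilon x))$. This preserves the degree bounds and changes $\mu_n$ to $\mu_n^\varepsilon=\|x\|^2-2\varepsilon\langle b_n,x\rangle$. Along a subsequence, the rescaled spaces $W$ have constant dimension and converge in a Grassmannian. The same holds for $W'$. Let $\Phi=\lim\Phi_\varepsilon$ belong to one of the two limit spaces.

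Consider one round and drop the index $i$. Its vectors $b_n^0$ are affinely independent. So there are unique $\tau_\varepsilon$ and $u_\varepsilon$ with
$$s_n:=t_n-\tau_\varepsilon=\varepsilon\langle u_\varepsilon,b_n\rangle$$
throughout the round, and they converge to $\tau$ and $u$. Put
$$s=t-\tau_\varepsilon,\qquad w_\varepsilon=u_\varepsilon/\|u_\varepsilon\|^2,\qquad M=\|x\|^2-2s\langle w_\varepsilon,x\rangle,$$
and let $b_n^\perp$ be the component of $b_n$ orthogonal to $u_\varepsilon$. At $t=t_n$, the polynomial $M-2\varepsilon\langle b_n^\perp,x\rangle$ equals $\mu_n^\varepsilon$.

Given $z\in\mathbb R^D$, take the unique $c_n$ with $\sum c_n=0$ and $\sum c_nb_n=z$, the sums being over the round. Define
$$E_z=\frac1\varepsilon\sum_nc_n\frac{M-2\varepsilon\langle b_n^\perp,x\rangle}{s-s_n}
=M\sum_n\frac{c_n\langle u_\varepsilon,b_n\rangle}{s(s-s_n)}-2\sum_n\frac{c_n\langle b_n^\perp,x\rangle}{s-s_n}.$$
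By the first expression, $E_z$ lies in $\mathcal V_n(\mu_n^\varepsilon)$ for every $n$ in the round. It has no other poles, and its coefficients are bounded as $t\to\infty$. By the second expression, for $t\ne\tau$,
$$E_z\longrightarrow\langle u,z\rangle\big(\|\xi\|^2-2\langle w,\xi\rangle\big)-2\langle z^\perp,\xi\rangle,\qquad \xi=\frac x{t-\tau},\quad w=\frac u{\|u\|^2}.$$
Together with $1$, these limits span $\mathcal S_1(w)$ in the variable $\xi$.

Apply $\Phi_\varepsilon$ to a product of $\ell$ factors, each of which is some $E_z$ or a fixed element of $\mathcal R_1$. The result has no poles, so it is a polynomial of degree at most $2\ell\kappa$. Its limit is again a polynomial. Hence
$$\Phi(P(\xi))\text{ is a polynomial for }P\in\mathcal S_\ell(w). \tag{8}$$
Taking one factor to be $\langle w,x\rangle=(t-\tau)\langle w,\xi\rangle$ and using Lemma 1, we also find that
$$(t-\tau)\,\Phi(P(\xi))\text{ is a polynomial for }P\in\mathcal R_\ell. \tag{9}$$

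**Step 3: residues.** Let $g(t)=\prod_i(t-\tau_i)$ and $\Psi(P)=\Phi(P(x/g))$. For $P\in\mathcal R_{\ell,j}$, with $\xi$ taken from round $i$,
$$\Psi(P)=\Big(\frac{t-\tau_i}{g}\Big)^j\Phi(P(\xi)).$$
By (9), the pole at $\tau_i$ is at most simple. Its residue $\rho_i(P)$ equals the residue of $\Phi(P(\xi/g'(\tau_i)))$, and by linearity this holds for all $P$. By (3) and (8),
$$\rho_i\in\mathcal S_\ell(v_i)^\perp,\qquad v_i=\frac{u_i}{g'(\tau_i)\|u_i\|^2}.$$
The map $u_i\mapsto v_i$ is a diffeomorphism of $\mathbb R^D\setminus\{0\}$. We may therefore choose the $\tau_i$ and $u_i$ so that $(\tau_i,v_i)_i$ avoids the null set in the hypothesis.

For $P\in\mathcal R_{\ell,j}$, the degree bounds give $\Psi(P)=O(t^{-j\delta})$ in the case of $W$, and $\Psi(P)=O(t^{-j\delta-1})$ in the case of $W'$. Use $W$ for (a) and $W'$ for (b). In either case $\Psi$ vanishes at infinity, so
$$\Psi(P)=\sum_i\frac{\rho_i(P)}{t-\tau_i}=\sum_{p\ge0}t^{-p-1}\sum_i\tau_i^{\,p}\rho_i(P).$$
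The residues thus determine $\Phi$ and satisfy (6). For almost all times, we conclude that
$$\dim W\le\dim\mathcal Z[j\delta-1]\ \text{ in (a)},\qquad \dim W'\le\dim\mathcal Z[j\delta]\ \text{ in (b)}.$$

**Step 4: conclusion.** Part (a) follows at once. In (b) we have
$$\dim W'\le h(B-q\delta)=qh\kappa-(q-1)hB.$$
By (4), this is the number of unknowns of $W'$ minus the number of equations. The matrix defining $W'$ therefore has full row rank.

Take any map satisfying (7) that sends $x_1$ to $t^\kappa$. By full row rank, we can add a map obeying the strict degree bounds to obtain some $\Phi\in W$. Then $\Delta(x_1)=\Phi(x_1)/\omega\ne0$, so order $\ell$ fails. ∎

## 4 Linearizations of fixed order

For fixed $D$ and $\ell$, the system (2) has $O(K)$ unknowns. We now show that the bound (5) is attained up to an additive constant.

**Theorem 2 (Threshold of order $\ell$).** *Under the assumptions of Section 2.1, the following hold with probability one.*

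*(a) If $(q-1)B\ge qK+h$, order $\ell$ succeeds.*

*(b) If $(q-1)B\le q(K-1)-h$, order $\ell$ fails.*

The equations (6) resemble the bilinear measurements of [1, Theorem 1], but each time $\tau_i$ now carries $h$ functionals instead of one. We need two more lemmas, proved in Section 4.1. The first shows that no subspace of unknowns receives too few equations.

**Lemma 3 (Rank modulo symmetric polynomials).** *Let $U\subset\mathcal R_\ell$ be a subspace. Let $U_j$ be the space of degree-$j$ parts of those elements of $U$ that have no part of lower degree. For almost all $v$,*
$$\dim\frac{U+\mathcal S_\ell(v)}{\mathcal S_\ell(v)}\ \ge\ \frac1q\sum_j j\dim U_j.$$

By (4), equality holds for $U=\mathcal R_\ell$.

The second lemma is a version of the stationarity argument of Ådlandsvik [8], Nenashev [9], and Blomenhofer and Casarotti [10]. A dimension inequality replaces the irreducible group action assumed in [10].

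**Lemma 4 (Sums of generic subspaces).** *Let $T$ have dimension $\beta h$, where $\beta$ is a positive integer. Let $L(z)\subset T$ be $h$-dimensional subspaces depending rationally on $z\in\mathbb R^p$. Suppose that every subspace $T'\subset T$ satisfies*
$$\dim\frac{L(z)+T'}{T'}\ge\frac1\beta\dim\frac T{T'}\qquad\text{for almost all }z.$$
*Then, for almost all $z_1,\dots,z_B$, the sum $\sum_iL(z_i)$ is direct if $B\le\beta-h$, and equals $T$ if $B\ge\beta+h$.*

*Proof of Theorem 2.* Fix an integer $e\ge1$. Let $\mathcal Q$ be the space of sums $Q(t)=\sum_{j=1}^{2\ell}Q_j(t)$, where $Q_j$ is a polynomial of degree less than $je$ with coefficients in $\mathcal R_{\ell,j}$. By (4), $\dim\mathcal Q=qeh$.

Let $L(\tau,v)\subset\mathcal Q^*$ consist of the functionals $Q\mapsto\rho(Q(\tau))$ with $\rho\in\mathcal S_\ell(v)^\perp$. Since $\rho(1)=0$, such a functional determines $\rho$. Hence $\dim L(\tau,v)=h$, and
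$$\dim\mathcal Z[je]=hB-\dim\sum_{i=1}^BL(\tau_i,v_i). \tag{10}$$

We check the hypothesis of Lemma 4 with $\beta=qe$. Let $\mathcal U\subset\mathcal Q$ be the annihilator of $T'$. We must show that the map $Q\mapsto Q(\tau)\bmod\mathcal S_\ell(v)$ has rank at least $\dim\mathcal U/(qe)$ on $\mathcal U$.

Let $\mathcal U_j$ consist of the parts $Q_j$ of those $Q\in\mathcal U$ with $Q_1=\dots=Q_{j-1}=0$. Let $u_j$ be the dimension of its span over $\mathbb R(t)$. Projection onto some $u_j$ coordinates of $\mathcal R_{\ell,j}$ is injective on that span. Therefore
$$\dim\mathcal U=\sum_j\dim\mathcal U_j\le e\sum_jju_j.$$
For all but finitely many $\tau$, the space $U=\{Q(\tau):Q\in\mathcal U\}$ has $\dim U_j\ge u_j$. By Lemma 3, the rank is at least $\sum_jju_j/q$ for almost all $v$, as required.

(a) Take $e=B-K$. The hypothesis gives $e\ge1$ and $B\le qe-h$. By Lemma 4 and (10), $\mathcal Z[je]=0$. Since $\delta=e+1$, we have $j\delta-1\ge je$, and Lemma 2(a) applies.

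(b) By Theorem 1(b), we may assume that $\delta=B-\kappa\ge1$. Take $e=\delta$. The hypothesis gives $B\ge q\delta+h$. By Lemma 4 and (10), $\dim\mathcal Z[j\delta]=h(B-q\delta)$, and Lemma 2(b) applies. ∎

### 4.1 Technical proofs

*Proof of Lemma 3.* The left-hand side attains its maximum for almost all $v$, so it suffices to find one suitable $v$. As $\varepsilon\to0$, the spaces $\{P(\varepsilon x):P\in U\}$ converge to $\bigoplus_jU_j$. By lower semicontinuity of rank and (3), we may assume that $U=\bigoplus_jU_j$.

Choose $v$ so that, for all $j$ and $a$, the space of elements of $U_j$ vanishing to order at least $a$ at $v$ has minimal dimension. This is a dense open condition, invariant under scaling. After a rotation, we can take $x=(y,X)$ and $v=(0,1)$.

**Step 1: initial terms.** Order the exponents $\alpha\in\mathbb N^{D-1}$ by $|\alpha|$ and then lexicographically. The *initial term* of $\sum_\alpha y^\alpha p_\alpha(X)$ is its nonzero summand with the least $\alpha$.

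For a nonzero element of $U_j$, the initial term is a multiple of some $y^\alpha X^{j-|\alpha|}$. Let $A_j$ be the set of exponents $\alpha$ that arise, so $|A_j|=\dim U_j$. The description of $\mathcal R_{\ell,j}$ gives $|\alpha|\le2\ell-j$. Hence
$$E_\alpha:=\{k\ge0:\alpha\in A_{|\alpha|+k}\}\subset\{0,\dots,2(\ell-|\alpha|)\}.$$
An initial term of an element of $U$ has $p_\alpha\in\operatorname{span}\{X^k:k\in E_\alpha\}$. An initial term of an element of $\mathcal S_\ell(v)$ has $p_\alpha\in\mathbb R[X^2-2X]$, by the basis in the proof of Lemma 1.

Let $Y_\alpha$ be the intersection of these two spaces, and put $\nu_\alpha=|E_\alpha|-\dim Y_\alpha$. Filtering $U\cap\mathcal S_\ell(v)$ by the initial exponent shows that its dimension is at most $\sum_\alpha\dim Y_\alpha$. Thus
$$\dim\frac{U+\mathcal S_\ell(v)}{\mathcal S_\ell(v)}\ge\sum_\alpha\nu_\alpha. \tag{11}$$

**Step 2: two bounds in one variable.** Fix $\alpha$ with $|\alpha|\le\ell$, put $L=\ell-|\alpha|$, and drop the subscript. The nonzero elements of $Y$ have $\dim Y$ distinct degrees. All of these are even and lie in $E$, so
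$$\nu\ge\#\{k\in E:k\text{ odd}\}. \tag{12}$$

They also have $\dim Y$ distinct orders of vanishing at $0$, which form a set $O\subset E$. Suppose that $O$ is nonempty, and let $p\in Y$ have the largest order $o$. As $p(X)=p(2-X)$, it also has a zero of order $o$ at $2$. By Descartes' rule of signs, $p$ has at least $o+1$ monomials. At least $o$ of its exponents exceed $o$ and so lie in $E\setminus O$. Hence $o\le\nu$.

The elements of $O$ therefore sum to at most $\binom{\nu+1}2$. The other $\nu$ elements of $E$ are distinct and at most $2L$, so they sum to at most $(2L+1)\nu-\binom{\nu+1}2$. This gives
$$(2L+1)\nu\ge\sum_{k\in E}k. \tag{13}$$

Now $q=(2L+1)+(2|\alpha|+D-1)$. We add $2|\alpha|+D-1$ times (12) to (13) and sum over $\alpha$. With $n_{j,a}=\#\{\alpha\in A_j:|\alpha|=a\}$, the result is
$$q\sum_\alpha\nu_\alpha\ge\sum_j\Big[\sum_a(j-a)\,n_{j,a}+\sum_{a:\ j-a\text{ odd}}(2a+D-1)\,n_{j,a}\Big]. \tag{14}$$

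**Step 3: each $A_j$ is closed under lowering a coordinate.** We differentiate with respect to a generic point, a device familiar from [11]. Let $P\in U_j$ have initial exponent $\alpha$, with $|\alpha|=a$ and $\alpha_i>0$. Write $P=F(y)X^{j-a}$ plus terms of higher degree in $y$. Then $F$ is the lowest-order Taylor form of $P$ at $v$.

By the choice of $v$, the conditions for vanishing to order $a$ have constant rank near $v$. So there is a smooth family $P_\theta\in U_j$, with $P_0=P$, vanishing to order at least $a$ at $v+\theta\mathbf e_i$. Differentiating $P_\theta(x+\theta\mathbf e_i)$ at $\theta=0$ shows that $\dot P_0+\partial_{y_i}P$ vanishes to order at least $a$ at $v$. Hence $\dot P_0\in U_j$ has lowest-order Taylor form $-\partial_{y_i}F$. Its initial exponent is $\alpha-\mathbf e_i$, which therefore belongs to $A_j$.

**Step 4: counting.** Count the pairs $(\alpha,i)$ with $\alpha\in A_j$ and $|\alpha|=a+1$, giving each the weight $\alpha_i$. By Step 3,
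$$(a+1)\,n_{j,a+1}\le\sum_{\alpha'\in A_j,\ |\alpha'|=a}\ \sum_{i=1}^{D-1}(\alpha'_i+1)=(a+D-1)\,n_{j,a}.$$
Consequently,
$$\sum_{a:\ j-a\text{ odd}}(2a+D-1)\,n_{j,a}\ \ge\sum_{a:\ j-a\text{ odd}}\big(a\,n_{j,a}+(a+1)\,n_{j,a+1}\big)=\sum_aa\,n_{j,a}.$$
The bracket in (14) is thus at least $j\sum_an_{j,a}=j\dim U_j$. Together with (11), this proves the lemma. ∎

*Proof of Lemma 4.* For $\mathbf z=(z_1,\dots,z_m)$, write $\Sigma(\mathbf z)=\sum_iL(z_i)$. Let $\sigma_m$ and $\iota_m$ be the dimensions that $\Sigma(\mathbf z)$ and $L(z)\cap\Sigma(\mathbf z)$ have almost everywhere. The sequence $\iota_m$ is nondecreasing and lies in $[0,h]$. Among any $h+1$ consecutive nonnegative integers, there is therefore an $m$ with $\iota_m=\iota_{m+1}$. Fix such an $m$.

For generic parameters, appending an entry to $\mathbf z$ leaves $L(z)\cap\Sigma(\mathbf z)$ unchanged. So does replacing an entry, since both intersections equal the one formed with all $m+1$ entries. Replacing all entries in turn, we see that the intersection is almost everywhere a space $I(z)$ depending only on $z$.

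Let $T'$ be the smallest subspace that contains $I(z)$ for almost all $z$. By Fubini's theorem, $T'\subset\Sigma(\mathbf z)$ for almost all $\mathbf z$. Since $L(z)\cap\Sigma(\mathbf z)\subset T'$, the images of $L(z)$ and $\Sigma(\mathbf z)$ in $T/T'$ meet only in zero. Hence $m$ generic members of the family have independent images in $T/T'$.

Let $\varrho\le h$ be the generic dimension of one such image. By hypothesis, $\dim T'\ge\beta h-\beta\varrho$, so
$$\sigma_m=\dim T'+m\varrho\ge\beta h-(\beta-m)\varrho.$$
If $B\le\beta-h$, choose $m\in[\beta-h,\beta]$. Then $\sigma_m\ge mh$, so the sum of $m\ge B$ members is direct. If $B\ge\beta+h$, choose $m\in[\beta,\beta+h]$. Then $\sigma_m\ge\beta h$, so $m\le B$ members already span $T$. ∎

### 4.2 Application: continuous localisation

We return to the setting of [1, Section 4.1], in which any $D+1$ distinct anchors are affinely independent and anchor $m$ is used $k_m$ times.

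**Corollary.** *Fix a polynomial or periodic bandlimited trajectory, and let the sampling times have a joint density. If*
$$\sum_m\min(k_m,K)\ge(D+1)K,$$
*then, with probability one, the trajectory is recovered from the noiseless distances by solving one linear system in $O_D(K^{D+2})$ unknowns.*

*Proof.* Select $(D+1)K$ measurements that use no anchor more than $K$ times. List them anchor by anchor and deal them cyclically into $K$ groups. Each group has $D+1$ distinct anchors, so it is a round. Apply Theorem 1(a) with $\ell=K$, and count the unknowns by (4). ∎

Asynchronous measurements thus need be no more numerous than synchronous ones. For a device cycling through the anchors, Theorem 2 gives the following limits of $N/K$ at the threshold, as $K\to\infty$.

| | order 1 [1, 2] | order 2 | order 3 | $\ell\to\infty$ |
|---|---|---|---|---|
| $D=2$ | $4$ | $18/5$ | $24/7$ | $3$ |
| $D=3$ | $5$ | $14/3$ | $9/2$ | $4$ |

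Order one uses about $2K$ measurements beyond the $DK$ coefficients of the trajectory. Higher orders remove half of this surplus, and by Theorem 1(b) none of them removes the other half.
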